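\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Logarithmic Regret for Nonstationary Time Series\\ under Arbitrary Convex Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online prediction of time series with trend, seasonality and cointegration under convex Lipschitz losses. Xie, Bijral and Lavista Ferres proved regret of order $\sqrt T$ against the generating model. We show that the optimal rate is $\log T$, even when the losses have no curvature and are chosen by an adversary. For a model with $n$ factors, our regret is $O(n\log(nT))$ times the scale of the suitably transformed data, and we give a matching lower bound. The transformation and the seasonal periods are unknown, differencing may be fractional, roots may lie on the unit circle, and the noise is any integrable martingale difference sequence. For seasonal ARIMA models with an invertibility margin, we obtain $O(\log T)$ regret in polynomial time. For cointegrated series we obtain $O(\log^2T)$. Finally, we give a polynomial-time method for an infinite-dimensional class of transformations. Its regret is $\tilde O(\sqrt T)$, which is optimal for that class up to logarithmic factors.
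\end{abstract}

\section{Introduction}

Demand, prices and infection counts drift over time and repeat with the calendar. The usual models remove these effects by differencing and describe what remains as an ARMA process. Forecasts of such series are often made as the data arrive. They are also often judged by losses other than squared error, such as absolute error or asymmetric costs that change from day to day.

Online learning suits this setting. Anava et al.\ \cite{anava} and Liu et al.\ \cite{liu} gave online predictors for ARMA and ARIMA processes. Their regret over $T$ rounds is polylogarithmic for exp-concave losses and of order $\sqrt T$ for general convex losses. Xie, Bijral and Lavista Ferres \cite{xie} extended the latter result to seasonal and cointegrated series. Their main theorem bounds the regret of the algorithm TSP-OGD by $O(DG(T)\sqrt T)$, where $D$ is the diameter of a set of autoregressive models and $G(T)$ bounds the gradients. Their NonSTOP algorithm also chooses among finitely many transformations when the seasonal period is known.

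These bounds grow with the period and require an invertibility margin. The NonSTOP bound also contains the largest gradient of any candidate, including the one that does no differencing, so it is at least linear in $T$ for a random walk. We remove these dependences and improve the rate itself.

\subsection{Contributions}

We show that curvature of the loss is unnecessary for logarithmic regret. We run a squared-loss forecaster on \emph{tilted} targets, obtained by moving each observation against the subgradient of the loss. This replaces $\sqrt T$ by $\log T$ in the univariate and multivariate theorems of \cite{xie} (Theorems \ref{thm:known} and \ref{thm:multi}).

Our main result, Theorem \ref{thm:main}, treats unknown transformations. Its regret is $O(n\log(nT))$ for a model with $n$ factors, uniformly over all periods and all non-explosive roots. It covers fractional differencing, which \cite{xie} left for future work. The algorithm takes time $(nT)^{O(n)}$. With one unknown period and an invertibility margin, Theorem \ref{thm:poly} attains $O(\log T)$ regret in polynomial time.

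Theorem \ref{thm:cep} drops the parametric model and learns the transformation by convex programming. It needs no margin and allows any number of periods, but it requires bounded noise with variance bounded below.

Theorem \ref{thm:lower} gives the corresponding lower bounds. It also shows that every forecaster that ignores the losses has regret $\Omega(\sqrt T)$. The paper is theoretical, and the proofs are in the appendix.

\subsection{Related Work}

For squared loss, polylogarithmic regret against the Kalman filter of a marginally stable system is known \cite{ghai,tsiamis,slip,qian}. These results assume a stability margin for the filter, or real filter eigenvalues. Pai and Zheng \cite{pai} obtain $O(\log^2T)$ for squared loss under adversarial noise, using hints built from a known model or from fixed differencing filters. For a general Lipschitz loss, squared-loss guarantees give only $\tilde O(\sqrt T)$. Theorem \ref{thm:lower}(b) shows that this limitation is shared by all methods that look only at the data. Other fast rates assume stochastic exp-concavity \cite{wint} or a Bernstein condition \cite{koolen}. To our knowledge, $\sqrt T$ has remained the best rate for arbitrary convex Lipschitz losses.

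We borrow several tools. Our base forecasters are exponential weights \cite{cbl}, the Vovk--Azoury--Warmuth method \cite{vovk,aw}, and exponentiated gradient \cite{kw}. The closest idea to tilting is the use of negative quadratic terms by van der Hoeven et al.\ \cite{hoeven}. There the term comes from a strongly convex loss, whereas here it comes from the observations. Clipping at the scale seen so far follows Cutkosky \cite{cut}. Commuting an estimated filter with an ideal one, and bounding the Fourier $\ell_1$ norm of a squared filter, are devices from adaptive denoising \cite{hjno}. Section \ref{sec:cep} uses Bloomfield's exponential model with the Whittle likelihood \cite{bloom}, and exponential weighting from cepstral analysis \cite{os}. Lower bounds of order $n\log T$ for squared loss go back to Rissanen \cite{riss}. Ours adapts the van Trees argument \cite{gill}.

\section{Preliminaries: Time Series Modeling}

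\subsection{Filters and SARIMA}

Let $T\ge2$, set $x_t=0$ for $t\le0$, and write $Bx_t=x_{t-1}$. A \emph{filter} is a formal power series $A=\sum_{j\ge0}A_jB^j$. It is \emph{monic} if $A_0=1$, in which case $x_t-(Ax)_t$ depends only on the past. Filters commute, and $\|A\|_1=\sum_{j<T}|A_j|$ is submultiplicative. For vectors, $\|\cdot\|$ is the Euclidean norm.

Let $\W_n$ be the set of filters with real coefficients of the form
\begin{equation}\label{eq:class}
W=\prod_{j=1}^n(1-a_jB^{s_j})^{d_j},\qquad a_j\in\mathbb C,\ |a_j|\le1,\quad s_j\in\{1,2,\dots\},\quad d_j\in[-1,1].
\end{equation}
By the binomial series, each factor has $\|\cdot\|_1\le2$ if $d_j\ge0$, and $\|\cdot\|_1\le T$ in any case.

A SARIMA$(p,d,q)\times(P,\tilde D,Q)_s$ process satisfies
\[
\phi(B)\Phi(B^s)\,\tau x=\theta(B)\Theta(B^s)\,\eps,\qquad \tau=(1-B)^d(1-B^s)^{\tilde D}.
\]
If it starts at rest and none of the four polynomials vanishes in the open unit disc, then $Wx=\eps$ for some $W\in\W_n$, with $n=p+d+q+P+\tilde D+Q$. Thus $n$ does not depend on $s$. The class $\W_n$ also contains ARFIMA models and models with several periods.

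\subsection{Protocol and Regret}

We assume the following throughout.
\begin{itemize}
\item[A1)] $x_t\in\R^k$ is integrable and adapted to a filtration $(\F_t)$. We write $\mu_t=\E[x_t\mid\F_{t-1}]$ and $\eps_t=x_t-\mu_t$.
\item[A2)] $\ell_t:\R^k\to\R$ is convex, $L$-Lipschitz and $\F_t$-measurable. It may depend on $x_t$, on the model and on the forecast.
\end{itemize}
In round $t$ the learner announces $\tilde x_t$, and then sees $x_t$ and an $\F_t$-measurable subgradient $g_t$ of $\ell_t$ at $\tilde x_t$. We define
\begin{equation}\label{eq:regret}
\Reg=\E\sum_{t=1}^T\big[\ell_t(\tilde x_t)-\ell_t(\mu_t)\big].
\end{equation}

In \cite{xie} the benchmark is the model with the least expected loss. The proof there (Lemma B.2) takes this to be the generating model, whose forecast is $\mu_t$. So \eqref{eq:regret} is the quantity that proof bounds. The two benchmarks do coincide when the noise is independent, the process starts at rest, and each $\ell_t$ is a deterministic convex function of the forecast error. Indeed, the error of any fixed linear forecast is then $\eps_t$ plus an independent centered variable, and Jensen's inequality applies.

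\section{Univariate Methods}

We begin with a known transformation. Algorithm \ref{alg:tls} takes a center $m_t$ and features $\psi_t$, both known before round $t$. We state it for vectors so that it can be reused in Section \ref{sec:multi}. Let $\mathrm{clip}_{m,r}$ denote projection onto the ball of radius $r$ about $m$.

\begin{algorithm}[ht]
\caption{Tilted least squares}\label{alg:tls}
\begin{algorithmic}[1]
\REQUIRE Centers $m_t$, radius $r>0$ with $\|x_t-m_t\|\le r$, features $\psi_t\in\R^M$, constant $H\ge1$.
\FOR{$t=1$ to $T$}
\STATE Set $V_t=r^2H^{-2}I+\sum_{u\le t}\psi_u\psi_u^\top$.
\STATE Predict $\tilde x_t=\mathrm{clip}_{m_t,2r}\big(m_t+\sum_{u<t}(z_u-m_u)\psi_u^\top V_t^{-1}\psi_t\big)$.
\STATE Observe $x_t$ and $g_t$, and form the tilted target $z_t=x_t-rg_t/L$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In this section $k=1$, and we assume:
\begin{itemize}
\item[K1)] $(\tau x)_t=x_t-m_t$ for a known monic filter $\tau$, and $|(\tau x)_t|\le r$ for $t\le T$.
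\item[K2)] With $\psi_t=((\tau x)_{t-1},\dots,(\tau x)_{t-M})$, some $w\in\R^M$ with $\|w\|\le D$ satisfies $\E\sum_t|m_t+\langle w,\psi_t\rangle-\mu_t|\le\delta$.
\end{itemize}
The bound $r$ may depend on $T$. It plays the role of $G(T)$, which for absolute loss is itself a bound on $\|\psi_t\|$. Assumption K2 is the autoregressive approximation in Step 2 of the proof in \cite{xie}, where invertibility gives $\delta=O(1)$ with $M=O(\log T)$.

\begin{theorem}\label{thm:known}
Under K1--K2, Algorithm \ref{alg:tls} with $H=\max\{D,\sqrt M\}$ satisfies
\[
\Reg\le Lr\big(\tfrac12+2M\log(1+TH^4)\big)+L\big(4+D\sqrt M\big)\delta .
\]
\end{theorem}

\emph{Remark 1:} For the parameter set $\|w\|_\infty\le1$ used in \cite{xie}, this is $O(LM(r\log(MT)+\delta))$, compared with $O(LMr\sqrt T)$ for TSP-OGD. Each round costs $O(M^2)$ operations.

\emph{Remark 2:} Protection against a wrong model can be kept. Given two forecasters whose losses differ by at most $R$ per round, the method of \cite{sani} loses $O(R)$ to the first and $O(R\sqrt{T\log T})$ to the second. One can take ours as the first and TSP-OGD as the second.

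\section{Multivariate Methods}\label{sec:multi}

Write $\Delta=1-B$. We assume:
\begin{itemize}
\item[M1)] $\mu_t=x_{t-1}+\Pi x_{t-1}+\sum_{i\ge1}\Gamma_i\Delta x_{t-i}$, where the operator norms satisfy $\|\Pi\|\le\kappa$ and $\|\Gamma_i\|\le\kappa(1-\gamma)^i$ for known $\kappa\ge1$ and $\gamma\in(0,1)$.
\item[M2)] $\|\Delta x_t\|\le r$ for $t\le T$.
\end{itemize}
Assumption M1 is the error-corrected autoregressive form of an invertible EC-VARMA process.

\begin{theorem}\label{thm:multi}
Let $J=\lceil\gamma^{-1}\log(\kappa T/\gamma)\rceil$. Under M1--M2, Algorithm \ref{alg:tls} with $m_t=x_{t-1}$, $\psi_t=(x_{t-1},\Delta x_{t-1},\dots,\Delta x_{t-J})$ and $H=\kappa T\sqrt{k(J+1)}$ satisfies
\[
\Reg=O\big(Lr\,kJ\log(\kappa kJT)\big).
\]
\end{theorem}

\emph{Remark 1:} For a fixed model and fixed $r$ this is $O(\log^2T)$, whatever the cointegrating rank. The gradient bound in Theorem 4.1 of \cite{xie} contains the level $\|x_{t-1}\|$, which has order $\sqrt T$ under a stochastic trend. Here the level appears only inside a logarithm.

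\section{Unknown Transformations}

\subsection{Optimal Regret}

We return to $k=1$ and assume only the following.
\begin{itemize}
\item[N1)] $Wx=\eps+\xi$ for some unknown $W\in\W_n$. We put $\Xi=\E\sum_{t\le T}|\xi_t|$.
\end{itemize}
The term $\xi$ allows for initial conditions and model error. It vanishes for a process started at rest, and it decays geometrically for an invertible SARIMA process with fixed initial values.

Fix $\rho\ge1$. We measure the data after the best transformation of norm at most $\rho$:
\begin{equation}\label{eq:lp}
b_t=\min\Big\{\max_{u\le t}|(Ax)_u|:\ A\text{ real and monic},\ \|A\|_1\le\rho\Big\},\qquad S=\rho\,\E\, b_T .
\end{equation}
The minimum is a linear program. Let $A^{(t)}$ be its lexicographically first solution, with $A^{(0)}=1$ and $b_0=0$.

Let $\mathcal N_n$ be the set of products \eqref{eq:class}, real or not, with $s_j\le T$ and with $a_j,d_j$ taken from smallest $1/(4nT^2)$-nets of the closed unit disc and of $[-1,1]$. Then $\log|\mathcal N_n|=O(n\log(nT))$. Each $U\in\mathcal N_n$ gives an expert with forecast $f_t(U)=x_t-\re(Ux)_t$.

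\begin{algorithm}[ht]
\caption{Tilted aggregation}\label{alg:agg}
\begin{algorithmic}[1]
\REQUIRE $n$, $\rho$, $L$, $T$. Start with $r_1=0$ and equal weights on $\mathcal N_n$.
\FOR{$t=1$ to $T$}
\STATE Set $m_t=x_t-(A^{(t-1)}x)_t$ and $\bar f_t(U)=\mathrm{clip}_{m_t,2r_t}(f_t(U))$. Both use only past data.
\STATE Predict the weighted average $\tilde x_t$ of the $\bar f_t(U)$.
\STATE Observe $x_t$ and $g_t$. Set $\bar x_t=\mathrm{clip}_{m_t,r_t}(x_t)$ and $z_t=\bar x_t-r_tg_t/L$.
\STATE If $r_t>0$, multiply the weight of each $U$ by $\exp(-(\bar f_t(U)-z_t)^2/(32r_t^2))$.
\STATE If $|x_t-m_t|>r_t$, set $r_{t+1}=2|x_t-m_t|$ and reset the weights. Otherwise set $r_{t+1}=r_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under N1, Algorithm \ref{alg:agg} satisfies
\[
\Reg\le C\,L\,\big(S\,n\log(nT)+\Xi\big).
\]
Moreover, $S\le\rho\,\E\max_t|(\tau x)_t|$ for every real monic $\tau$ with $\|\tau\|_1\le\rho$. For $\rho=2^n$ we also have $S\le4^n\,\E\max_t|\eps_t+\xi_t|$.
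\end{theorem}

\emph{Remark 1:} Taking $\rho=4$ covers ordinary differencing, seasonal differencing and their product, for every period. Taking $\rho=2^n$ removes any need for a bounded transformed series. If $\xi=0$ and $|\eps_t|\le1$, the regret is then $O(Ln4^n\log(nT))$ on all of $\W_n$. Table \ref{tab} compares the bounds.

\emph{Remark 2:} The algorithm needs no bound on the data. If $\xi=0$ and $\E|\eps_t|^\alpha\le1$ with $\alpha\ge1$, then $\E\max_t|\eps_t|\le T^{1/\alpha}$. For fixed $n$ the regret is $O(T^{1/\alpha}\log T)$, which is sublinear for every $\alpha>1$. A bound of the form $\sqrt T\max_t|\eps_t|$ requires $\alpha>2$.

\begin{table}[ht]
\centering
\caption{Regret for SARIMA started at rest, with fixed orders and bounded noise and $\tau x$. The length $M$ grows with $\log T$, the period and the inverse margin.}\label{tab}
\begin{tabular}{|l|l|l|l|}\hline
Method & Must know & Regret & Time\\\hline
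TSP-OGD \cite{xie} & $\tau$, margin & $M\sqrt T$ & polynomial\\
NonSTOP \cite{xie} & period, margin & $M\sqrt T\max_t|x_t|$ & polynomial\\
Theorem \ref{thm:known} & $\tau$, margin & $M\log(MT)$ & polynomial\\
Theorem \ref{thm:poly} & margin & $\log T$ & polynomial\\
Theorem \ref{thm:main} & none of these & $\log T$ & $(nT)^{O(n)}$\\\hline
\end{tabular}
\end{table}

\subsection{Polynomial Time}

With an invertibility margin, a coarse net combined with Algorithm \ref{alg:tls} suffices. We add two assumptions, in which $\gamma\in(0,1)$ and $G>0$ are known.
\begin{itemize}
\item[N2)] All $s_j\in\{1,s\}$ for an unknown $s$. With at most two exceptions, each factor of $W$ has $d_j\in\{0,1\}$, or has $d_j=-1$ and $|a_j|\le1-\gamma$.
\item[N3)] Almost surely, $b_T\le G$ and $\sum_t|\xi_t|\le G$.
\end{itemize}
The two exceptions allow $d$ and $\tilde D$ to be fractional.

\begin{theorem}\label{thm:poly}
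Under N1--N3, there is an algorithm that solves the $T$ linear programs \eqref{eq:lp}, performs $\poly(T,n,1/\gamma)$ further arithmetic operations, and satisfies
\[
\Reg\le L\rho G\,\big(O(n^5\log T)+\poly(n,1/\gamma)\big).
\]
\end{theorem}

\subsection{Nonparametric Transformations}\label{sec:cep}

Composing transformations adds their logarithms, or \emph{cepstra}. This suggests replacing the list of factors by a norm bound. We assume, for known $\nu\ge1$ and $v>0$:
\begin{itemize}
\item[C1)] $x=\exp(c)\,\eps$, where $c=\sum_{j\ge1}c_jB^j$ is real and $\sum_{K\le j<2K}|c_j|\le\nu$ for all real $K>0$.
\item[C2)] $|\eps_t|\le1$ and $\E[\eps_t^2\mid\F_{t-1}]\ge v$.
\end{itemize}
The sum of $1/l$ over the integers in any interval $[K,2K)$ is at most 1. Hence $Wx=\eps$ with $W\in\W_n$ implies C1 with $\nu=n$.

Algorithm \ref{alg:cep} is run on the epochs $(t,2t]$, with $t$ a power of two. Until $t$ exceeds a constant $t_0(\nu,v)$ we predict zero. We view filters as functions of $\omega$ by substituting $e^{i\omega}$ for $B$, and put
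\[
\Psi_u(y,\omega)=t^{-1/2}\sum_{j=1}^{u-1}y_{u-j}e^{-ij\omega}.
\]

\begin{algorithm}[ht]
\caption{Cepstral prediction on the epoch $(t,2t]$}\label{alg:cep}
\begin{algorithmic}[1]
\STATE Set $\Lambda=\log t$, $K=t/\Lambda^2$, $V=\nu\log_2(2t)$ and $Q=\Lambda^{C_1\nu}$, for a large absolute constant $C_1$. Let $\Omega$ consist of $t^2$ equally spaced frequencies.
\STATE Compute $X(\omega)=\sum_{u\le t}e^{-u/K}x_ue^{iu\omega}$ and
$\theta(\omega)=\log\max\{|X(\omega')|/\sqrt t:\ \omega'\in\Omega,\ |\omega'-\omega|\le\Lambda^{18}/t\}$.
\STATE Minimize $|\Omega|^{-1}\sum_\Omega e^{-2\re\hat c}|X|^2$ to within 1, over real $\hat c=\sum_{1\le j<t}\hat c_jB^j$ with $\|\hat c\|_1\le V$ and $|\re\hat c-\theta|\le60\nu\log\Lambda$ on $\Omega$. If no feasible point is found, set $\hat c=0$.
\STATE Let $y=\exp(-\hat c)x$. The features in round $u$ are $y_{u-j}$ for $1\le j<2t$, and the real and imaginary parts of $\Psi_u(y,\omega)$ for $\omega\in\Omega$. Clip each to $[-Q,Q]$.
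\STATE Predict $x_u-y_u$ plus a linear combination of the features. Learn its weights by exponentiated gradient on the losses $\ell_u$, over the $\ell_1$ ball of radius $Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cep}
Under C1--C2, Algorithm \ref{alg:cep} runs in time $C(\nu,v)T^{O(1)}$, with an absolute exponent, and satisfies
\[
\Reg\le C(\nu,v)\,L\sqrt T\,(\log 2T)^{O(\nu)} .
\]
\end{theorem}

\emph{Remark 1:} The fit in line 3 has error about $t^{-1/4}$, which alone would suggest regret $T^{3/4}$. Line 5 corrects it. The first-order error has small $\ell_1$ norm over lags, and the remaining error has small $\ell_1$ norm over frequencies.

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for every forecaster. In (a) and (b), the noise is i.i.d.\ with $|\eps_t|\le1$ and variance at least $1/8$, and $x_t=\sum_{j\le n}w_jx_{t-j}+\eps_t$ for some $w$ with $|w_j|\le1/(2n)$.
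\begin{itemize}
\item[(a)] For absolute loss and $T\ge2n$, some such process has
$\Reg\ge c_0\,n\log\big(1+T/(n^2\log2n)\big)$.
\item[(b)] If the forecaster uses only the observations $x_t$, then for $n=1$ and $\ell_t(y)=|y-\mu_t|$ some such process has $\Reg\ge c_0\sqrt T$.
\item[(c)] For absolute loss and $\alpha\ge1$, some stable AR(1) process with i.i.d.\ centered noise and $\E|\eps_t|^\alpha=1$ has $\Reg\ge T^{1/\alpha}/8$.
\end{itemize}
\end{theorem}

\emph{Remark 1:} The processes in (a) satisfy N1 with $\xi=0$, and $S\le2$ for $\rho=1$. By rescaling, the term $LSn\log(nT)$ in Theorem \ref{thm:main} is optimal up to an absolute constant when $T\ge2n^4$. Part (c) shows that the heavy-tailed rate is optimal up to the logarithm.

\emph{Remark 2:} The processes in (a) have $\sum_j|c_j|\le\log2$. They therefore satisfy C1--C2 with $\nu=1$ and $v=1/8$, for every $n$. Taking $n=\lfloor\sqrt{T/\log T}\rfloor$ gives regret $\Omega(\sqrt{T/\log T})$, so Theorem \ref{thm:cep} is optimal up to logarithmic factors.

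\section{Conclusions and Future Work}

When regret is measured against the generating model, arbitrary convex Lipschitz losses admit the same logarithmic rate as squared loss. This remains true with unknown differencing, unknown periods, long memory and unit roots. Two questions remain open. We do not know whether logarithmic regret on all of $\W_n$ is possible in time polynomial in both $n$ and $T$. We also do not know whether the power of the logarithm in Theorem \ref{thm:cep} can be made independent of $\nu$.

\appendix

\section{More Background: Online Regression}

We use three standard results. Each holds for every sequence, so the targets may depend on the forecasts.

\textbf{Exponential weights} \cite[Section 3.3]{cbl}. Suppose that in each round $N$ forecasts $f_{t,i}$ and a target $z_t$ lie in a ball of radius $2r$. Squared loss is then $1/(32r^2)$-exp-concave. The average $\tilde x_t$ with weights proportional to $\exp(-\sum_{u<t}\|f_{u,i}-z_u\|^2/(32r^2))$ satisfies, for all $i$,
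\begin{equation}\label{eq:ew}
\sum_t\|\tilde x_t-z_t\|^2\le\sum_t\|f_{t,i}-z_t\|^2+32r^2\log N .
\end{equation}

\textbf{Vovk--Azoury--Warmuth} \cite{vovk,aw}; see \cite[Theorem 1]{pai} for the vector form. Let $\|y_t\|\le Y$, $\psi_t\in\R^M$, $V_t=\lambda I+\sum_{u\le t}\psi_u\psi_u^\top$ with $\lambda>0$, and $\hat y_t=\sum_{u<t}y_u\psi_u^\top V_t^{-1}\psi_t$. For every matrix $\Theta$,
\begin{equation}\label{eq:vaw}
\sum_t\|\hat y_t-y_t\|^2\le\sum_t\|\Theta\psi_t-y_t\|^2+\lambda\|\Theta\|_F^2+Y^2M\log\Big(1+\frac{\sum_t\|\psi_t\|^2}{\lambda M}\Big).
\end{equation}

\textbf{Exponentiated gradient} \cite{kw}, \cite[Theorem 2.2]{cbl}. Consider $t$ rounds with $N$ features in $[-Q,Q]$ and convex $L$-Lipschitz losses. The regret against every weight vector of $\ell_1$ norm at most $Q$ is at most $LQ^2\sqrt{2t\log(2N)}$.

\section{Proof of Theorem \ref{thm:known}}

\begin{proof}
Apply Lemma \ref{lem:lin} below with $N=1$ and $\Theta=w^\top$. We have $\|\psi_t\|\le r\sqrt M$ and $|\mu_t-m_t|\le r$, so $\delta_t\le r(1+D\sqrt M)$. Hence $3\delta_t+\delta_t^2/(2r)\le(4+D\sqrt M)\delta_t$, and K2 gives the result.
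\end{proof}

\begin{lemma}\label{lem:tilt}
Let $g$ be a subgradient of a convex function $\ell$ at $\tilde x$. For any $x,\mu\in\R^k$ and $r>0$, the target $z=x-rg/L$ satisfies
\[
\ell(\tilde x)-\ell(\mu)\le\frac L{2r}\big(\|\tilde x-z\|^2-\|\mu-z\|^2\big)+\frac Lr\langle\tilde x-\mu,x-\mu\rangle .
\]
\end{lemma}
\begin{proof}
Expanding the squares shows that the right side equals $\langle g,\tilde x-\mu\rangle+\frac L{2r}\|\tilde x-\mu\|^2$. By convexity, the left side is at most $\langle g,\tilde x-\mu\rangle$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $\|x_t-m_t\|\le r$. Run $N$ copies of Algorithm \ref{alg:tls}, each with its own features in $\R^M$, and predict their exponentially weighted average. Form $z_t$ from the subgradient at this average, and give it to all copies and to the weights. Suppose one fixed copy has $\|\psi_t\|\le Hr$. Let $\|\Theta\|_F\le H$ and $\delta_t=\|m_t+\Theta\psi_t-\mu_t\|$. Then
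\[
\Reg\le Lr\big(16\log N+\tfrac12+2M\log(1+TH^4)\big)+L\,\E\sum_t\Big(3\delta_t+\frac{\delta_t^2}{2r}\Big).
\]
\end{lemma}
\begin{proof}
Since $\|g_t\|\le L$, we have $\|z_t-m_t\|\le2r$. Clipping therefore does not increase the distance from a forecast to $z_t$. Apply \eqref{eq:ew}, and then \eqref{eq:vaw} with $y_t=z_t-m_t$ and $\lambda=r^2/H^2$:
\[
\sum_t\|\tilde x_t-z_t\|^2\le\sum_t\|m_t+\Theta\psi_t-z_t\|^2+r^2\big(32\log N+1+4M\log(1+TH^4)\big).
\]
Since $\|\mu_t-z_t\|\le3r$, the $t$-th summand on the right is at most $\|\mu_t-z_t\|^2+6r\delta_t+\delta_t^2$. Now sum Lemma \ref{lem:tilt} with $x=x_t$ and $\mu=\mu_t$, and take expectations. Its last term has mean zero, because $\tilde x_t-\mu_t$ is bounded and $\F_{t-1}$-measurable.
\end{proof}

\section{Proof of Theorem \ref{thm:multi}}

\begin{proof}
Take $\Theta=(\Pi,\Gamma_1,\dots,\Gamma_J)$, so that $\|\Theta\|_F\le\kappa\sqrt{k(J+1)}\le H$. By M2, $\|x_{t-1}\|\le Tr$, and so $\|\psi_t\|\le r\sqrt{T^2+J}\le Hr$. By M1, $\delta_t\le r\kappa(1-\gamma)^J/\gamma\le r/T$. Apply Lemma \ref{lem:lin} with $N=1$ and $M=k(J+1)$.
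\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\begin{proof}
\textbf{Step 1: the radii.} Let $R=\max_t|x_t-m_t|$. Lemma \ref{lem:track} gives $R\le2\rho b_T$, so $\E R\le2S$. This is finite because $b_T\le\max_t|x_t|$. Each new radius is more than twice the previous one and at most $2R$. The distinct radii therefore sum to at most $4R$. We have $\bar x_t\ne x_t$ only when a new radius is set, and then $|x_t-\bar x_t|\le r_{t+1}/2$. Putting $\bar\mu_t=\E[\bar x_t\mid\F_{t-1}]$, we get
\begin{equation}\label{eq:clip}
\E\sum_t|\mu_t-\bar\mu_t|\le\E\sum_t|x_t-\bar x_t|\le2\,\E R\le4S .
\end{equation}

\textbf{Step 2: tilting.} If $r_t=0$, then $\tilde x_t=\bar\mu_t=m_t$. If $r_t>0$, apply Lemma \ref{lem:tilt} with $x=\bar x_t$, $\mu=\bar\mu_t$ and $r=r_t$. Its last term is bounded by $6Lr_t$, hence integrable, and it has conditional mean zero.

Fix $U\in\mathcal N_n$, and consider the rounds with a given radius $r>0$. In each of them, $\bar f_t(U)$, $\bar\mu_t$ and $z_t$ lie within $2r$ of $m_t$. Hence
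\[
(\bar f_t(U)-z_t)^2-(\bar\mu_t-z_t)^2\le8r|\bar f_t(U)-\bar\mu_t|\le8r|f_t(U)-\bar\mu_t| .
\]
Combining this with \eqref{eq:ew} on these rounds gives
\[
\frac L{2r}\sum_t\big[(\tilde x_t-z_t)^2-(\bar\mu_t-z_t)^2\big]\le16Lr\log|\mathcal N_n|+4L\sum_t|f_t(U)-\bar\mu_t| .
\]
Sum over the radii and take expectations. Using $\ell_t(\bar\mu_t)-\ell_t(\mu_t)\le L|\bar\mu_t-\mu_t|$ and \eqref{eq:clip}, we obtain
\begin{equation}\label{eq:oracle}
\Reg\le LS\big(128\log|\mathcal N_n|+20\big)+4L\,\E\sum_t|f_t(U)-\mu_t| .
\end{equation}

\textbf{Step 3: approximation.} For any monic $U$, assumption N1 gives
\begin{equation}\label{eq:approx}
f_t(U)-\mu_t=-\xi_t-\re\big((U/W-1)(\eps+\xi)\big)_t .
\end{equation}
Lemma \ref{lem:net} provides $U\in\mathcal N_n$ with $\|U/W-1\|_1\le1/T$. Also $\E|\eps_t|\le2\,\E|x_t-m_t|\le4S$. Hence $\E\sum_t|f_t(U)-\mu_t|\le2\Xi+4S$, and \eqref{eq:oracle} gives the regret bound.

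\textbf{Step 4: the scale.} The first bound on $S$ follows by taking $A=\tau$ in \eqref{eq:lp}. For the second, write $W=W_+/W_-$, where $W_+$ collects the factors with $d_j\ge0$. Then $\|W_\pm\|_1\le2^n$ and $W_+x=W_-(\eps+\xi)$. Take $A$ to be the coefficientwise real part of $W_+$. This gives $b_T\le2^n\max_t|\eps_t+\xi_t|$.
\end{proof}

\begin{lemma}\label{lem:track}
For every sequence $x$, the center $m_t=x_t-(A^{(t-1)}x)_t$ satisfies $|x_t-m_t|\le2\rho b_t$.
\end{lemma}
\begin{proof}
Let $A=A^{(t-1)}$, $A'=A^{(t)}$, $y=Ax$ and $y'=A'x$. Since filters commute, $A'y=Ay'$. Hence
\[
x_t-m_t=y_t=(Ay')_t-((A'-1)y)_t .
\]
The first term is at most $\rho b_t$ in absolute value. The second involves only $y_u$ with $u<t$, so it is at most $\rho b_{t-1}\le\rho b_t$.
\end{proof}

\begin{lemma}\label{lem:net}
For every product $W$ of the form \eqref{eq:class}, real or not, some $U\in\mathcal N_n$ has $\|U/W-1\|_1\le1/T$.
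\end{lemma}
\begin{proof}
A period above $T$ may be replaced by $T$ without changing the coefficients of degree below $T$. Round $a_j,d_j$ to net points $a_j',d_j'$ within $\eta=1/(4nT^2)$. The logarithm of $(1-aB^s)^d$ is $-\sum_{l\ge1}da^lB^{sl}/l$, and $|d'(a')^l-da^l|/l\le2\eta$. Hence $\|\log U-\log W\|_1\le2nT\eta=1/(2T)$. It follows that $\|U/W-1\|_1\le e^{1/(2T)}-1\le1/T$.
\end{proof}

\section{Proof of Theorem \ref{thm:poly}}

\begin{proof}
Use the centers of Lemma \ref{lem:track} with $r=2\rho G$. Then $|x_t-m_t|\le r$, $|\eps_t|\le2r$ and $\sum_t|\xi_t|\le r$. We construct features for Lemma \ref{lem:lin}. Let $I$ index the non-exceptional factors with $d_j=-1$, and let $W_0$ be the product of the exceptional factors.

\textbf{Step 1: coarse roots.} We choose an integer $J$ and points $\hat a_j$ with $|\hat a_j|\le1-\gamma$, for $j\in I$, so that
\[
R_j=\frac{(a_j-\hat a_j)B^{s_j}}{1-\hat a_jB^{s_j}}\qquad\text{satisfies}\qquad\|R_j\|_1^J\le\frac1{2nT}.
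\]

\emph{Case 1: $T^{1/(2n)}\ge4/\gamma$.} Take $J=2n$. Round the real and imaginary parts of $a_j$ toward zero, to multiples of $T^{-1/n}$. Then $\|R_j\|_1\le2T^{-1/n}/\gamma\le T^{-1/(2n)}/2$, which suffices. Given $s$, there are at most $(19T^{2/n})^n\le T^4$ possibilities for $I$ and $(\hat a_j,s_j)_{j\in I}$, since $T\ge16^n$.

\emph{Case 2: $T^{1/(2n)}<4/\gamma$.} Take $\hat a_j=0$ and $J=\lceil\gamma^{-1}\log(2nT)\rceil$. Then $\|R_j\|_1\le1-\gamma$, which suffices. In this case both $\log T$ and $J$ are at most $\poly(n,1/\gamma)$.

\textbf{Step 2: linearization.} By Lemma \ref{lem:net}, some $U_0\in\mathcal N_2$ has $\|U_0/W_0-1\|_1\le1/T$. Define
\[
U=W\cdot\frac{U_0}{W_0}\prod_{j\in I}(1-R_j^J),\qquad Y=U_0\prod_{j\in I}(1-\hat a_jB^{s_j})^{-J}.
\]
Then $\|U/W-1\|_1\le e^{3/(2T)}-1\le3/T$. By \eqref{eq:approx}, the errors $\delta_t=|f_t(U)-\mu_t|$ sum to at most $10r$. The geometric series gives
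\[
\frac{1-R_j^J}{1-a_jB^{s_j}}=(1-\hat a_jB^{s_j})^{-J}\sum_{l=0}^{J-1}\big((a_j-\hat a_j)B^{s_j}\big)^l(1-\hat a_jB^{s_j})^{J-1-l}.
\]
The sum is a polynomial in $B^{s_j}$ of degree below $J$, and its absolute coefficient sum is at most $4^J$. Hence $U=P(B)Q(B^s)Y$. Here $P$ and $Q$ have constant term 1 and degree at most $nJ$, and $\sum_{i,j}|P_iQ_j|\le4^{nJ}$. With $y=Yx$,
\[
f_t(U)-m_t=(x_t-\re y_t-m_t)-\re\sum_{(i,j)\ne(0,0)}P_iQ_j\,y_{t-i-js}.
\]
As features we take the first bracket and the real and imaginary parts of the $y_{t-i-js}$. All are known before round $t$, and there are $M\le2(nJ+1)^2$ of them.

\textbf{Step 3: aggregation.} The features depend only on $(s,Y)$, and we may assume $s\le T$. There are thus $N=T^{O(1)}$ choices, and we run one copy of Algorithm \ref{alg:tls} for each. Since $\|1/W\|_1\le T^n$, we have $|x_t|\le3rT^n$ and $|y_t|\le3rT^{n+2}\gamma^{-nJ}$. Lemma \ref{lem:lin} therefore applies with $H=4\sqrt M\,T^{n+2}(4/\gamma)^{nJ}$. It gives regret $O(LrM\log H)$.

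In Case 1, $M=O(n^4)$ and $(4/\gamma)^{nJ}\le T^n$, so $M\log H=O(n^5\log T)$. In Case 2, $M\log H\le\poly(n,1/\gamma)$. The number of operations is polynomial in $N$, $M$ and $T$.
\end{proof}

\section{Proof of Theorem \ref{thm:cep}}

\begin{proof}
The initial rounds cost at most $C(\nu,v)L$. Fix an epoch $(t,2t]$ with $t\ge t_0(\nu,v)$, where $t_0$ is sufficiently large. If $2t>T$, extend the noise by independent random signs. In this proof $\|\cdot\|_1$ sums over lags below $2t$, and $\int$ is the average over the circle. We write $a\lesssim b$ if $a\le\Lambda^{C\nu}b$ for an absolute constant $C$. By C1, $\|c\|_1\le V\lesssim1$, and $e^V=t^{O(\nu)}$. Summing over dyadic blocks below and above $t/q$ gives
\begin{equation}\label{eq:dyadic}
\sum_{j<2t}|c_j|\min\{1,jq/t\}\le\nu(\log_2q+4)\qquad(q\ge1).
\end{equation}
Define
\[
c'=\sum_{j<t}e^{-j/K}c_jB^j,\qquad E(\omega)=\sum_{u\le t}e^{-u/K}\eps_ue^{iu\omega}.
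\]
In Steps 1--3 we work on the event of Lemma \ref{lem:noise}.

\textbf{Step 1: $c'$ is feasible.} The power series $\exp(\sum_{j<t}c_jz^j)\sum_{u\le t}\eps_uz^u$ has absolute coefficient sum at most $te^V$. Its coefficients of degrees $1,\dots,t$ are $x_1,\dots,x_t$. Substituting $z=e^{-1/K+i\omega}$ gives
\begin{equation}\label{eq:leak}
|X-e^{c'}E|\le te^Ve^{-\Lambda^2},
\end{equation}
which is smaller than any power of $t$.

If $|\omega-\omega'|\le\Lambda^{18}/t$, then \eqref{eq:dyadic} gives $|c'(\omega)-c'(\omega')|\le2\nu(18\log_2\Lambda+4)$. By Lemma \ref{lem:noise}(i) and (iii), the maximum of $|E|/\sqrt t$ over the grid points in this window lies in $[\Lambda^{-2},\Lambda]$. Together with \eqref{eq:leak} and $|e^{c'}|\ge e^{-V}$, this gives $|\theta-\re c'|\le55\nu\log\Lambda$ on $\Omega$. Also $\|c'\|_1\le V-\nu$. So $c'$ satisfies the constraints of line 3 with slack. The program is convex, and the ellipsoid method solves it in the stated time.

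\textbf{Step 2: the estimation error.} Let $h=c'-\hat c$ and $p=\re h$. Then $\|h\|_1\le2V$, and $|p|\le115\nu\log\Lambda$ on $\Omega$. Since $h$ is $2Vt$-Lipschitz, $e^{|p|}\lesssim1$ on the whole circle. Near-optimality of $\hat c$ and \eqref{eq:leak} give
\[
|\Omega|^{-1}\sum_\Omega(e^{2p}-1)|E|^2\le2 .
\]
We have $e^{2p}-1\ge2p+2p^2e^{-2\max|p|}$. The functions $p|E|^2$ and $p^2|E|^2$ are trigonometric polynomials of degree below $3t$, so their averages over $\Omega$ equal their integrals. Therefore
\[
\int p^2|E|^2\lesssim1+\Big|\int p|E|^2\Big| .
\]
The function $p$ has mean zero. The absolute Fourier coefficient sums of $p$ and $p^2$ are at most $2V$ and $4V^2$. Lemma \ref{lem:noise}(ii) now gives
\[
\Big|\int p|E|^2\Big|\le2V\Lambda\sqrt t,\qquad\int p^2|E|^2\ge\frac t{\Lambda^3}\int p^2-4V^2\Lambda\sqrt t .
\]
Hence $\int|h|^2=2\int p^2\lesssim t^{-1/2}$. The Taylor remainders $R_\pm=e^{\pm h}-1\mp h$ satisfy $|R_\pm|\le|h|^2e^{|p|}$, so
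\begin{equation}\label{eq:rem}
\sqrt t\int|R_\pm|\lesssim1 .
\end{equation}

\textbf{Step 3: representing $\mu_u$.} For an absolutely summable filter $R$ with zero constant term, and any sequence $y$, Fourier inversion gives
\begin{equation}\label{eq:inv}
(Ry)_u=\sqrt t\int R(\omega)\Psi_u(y,\omega).
\end{equation}
Let $D_\pm$ be $\exp(\pm(c-c'))$ truncated to lags below $2t$. By \eqref{eq:dyadic} with $q=\Lambda^2$, we have $\|D_\pm\|_1\lesssim1$. Up to time $2t$, the transformed series $y=\exp(-\hat c)x$ satisfies
\[
y=D_+e^h\eps,\qquad\eps=D_-e^{-h}y .
\]

We first bound the features. Lemma \ref{lem:noise}(i) gives $|\Psi_u(\eps,\omega)|\le\Lambda$. Writing $e^h=1+h+R_+$ and using \eqref{eq:rem} and \eqref{eq:inv}, we get $|y_u|\lesssim1$. Next, $\sum_{j<u}y_je^{ij\omega}$ is a partial Fourier sum of $D_+e^h\sum_{j\le2t}\eps_je^{ij\omega}$, a function of modulus $\lesssim\sqrt t$. The Dirichlet kernel has $L^1$ norm $O(\log t)$, so $|\Psi_u(y,\omega)|\lesssim1$.

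Now
\[
\mu_u-(x_u-y_u)=y_u-\eps_u=\big([1-D_-(1-h)]\,y\big)_u-(D_-R_-y)_u .
\]
Both filters on the right have zero constant term. The first has $\ell_1$ norm $\lesssim1$. The second satisfies $\sqrt t\int|D_-R_-|\lesssim1$, by \eqref{eq:rem}. Apply \eqref{eq:inv} to the second, take real parts, and round the argument of $\Psi_u$ to the nearest point of $\Omega$. The rounding changes $\Psi_u$ by $\lesssim t^{-1/2}$.

We obtain a single weight vector for the features, of $\ell_1$ norm $\lesssim1$, whose forecast differs from $\mu_u$ by $\lesssim t^{-1/2}$ throughout the epoch. If $C_1$ is large enough, this vector lies in the ball of radius $Q$ and no feature is clipped. The exponentiated gradient bound then gives
\[
\sum_u[\ell_u(\tilde x_u)-\ell_u(\mu_u)]\lesssim L\sqrt t,
\]
where the sum runs over the rounds played in the epoch.

\textbf{Step 4: expectation.} On every outcome, $|\mu_u|\le e^V$ and $|\tilde x_u|\le e^{2V}+Q^2$. The failure event of Lemma \ref{lem:noise} therefore contributes at most $Lt^{O(\nu)}e^{-\Lambda^2/20}\le L$. Summing over the epochs proves the theorem.
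\end{proof}

\begin{lemma}\label{lem:noise}
For $t\ge t_0(\nu,v)$, the following hold with probability at least $1-e^{-\Lambda^2/20}$.
\begin{itemize}
\item[(i)] $|\sum_{u\le t'}\eps_ue^{iu\omega}|\le\Lambda\sqrt t$ for all $t'\le2t$ and all $\omega$. Also $|E|\le\Lambda\sqrt t$.
\item[(ii)] The constant Fourier coefficient of $|E|^2$ is at least $t/\Lambda^3$. All the others have modulus at most $\Lambda\sqrt t$.
\item[(iii)] Each $\omega\in\Omega$ is within $\Lambda^{18}/t$ of some $\omega'\in\Omega$ with $|E(\omega')|\ge\sqrt t/\Lambda^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Azuma's inequality $t^{O(1)}$ times, each time with failure probability at most $2e^{-\Lambda^2/16}$.

(i) On $\Omega$, the real and imaginary parts of each partial sum are at most $\Lambda\sqrt t/2$ in modulus. Moving off the grid changes the sum by $O(1)$. The bound on $E$ follows by summation by parts.

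(ii) For $j\ge0$, the $j$-th coefficient is $\sum_{j<u\le t}e^{-(2u-j)/K}\eps_u\eps_{u-j}$. For $j\ge1$ this is a martingale with increments bounded by 1. For $j=0$ it is within $\Lambda\sqrt t$ of its compensator, which is at least $vK/3$.

(iii) Let $J=\lfloor t/\Lambda^{11}\rfloor$. The Fej\'er mean of $|E|^2$ of order $J$ at $\omega$ equals the constant coefficient plus $2\sum_{u\le t}e^{-u/K}\eps_uI_u$, where
\[
I_u=\sum_{1\le j<\min\{J,u\}}(1-j/J)\,e^{-(u-j)/K}\eps_{u-j}\cos(j\omega).
\]
Azuma's inequality gives $|I_u|\le\Lambda\sqrt J$ for all $u$. Apply it again to the martingale in which terms with $|I_u|>\Lambda\sqrt J$ are dropped. This bounds the added sum by $2\Lambda^2\sqrt{Jt}\le2t\Lambda^{-7/2}$. So the Fej\'er mean is at least $t/(2\Lambda^3)$.

The Fej\'er kernel has mass at most $\pi/(Jw)$ outside $[-w,w]$. For $w=\Lambda^{17}/t$, part (i) shows that this region contributes $O(t/\Lambda^4)$. Hence $|E|^2\ge t/(4\Lambda^3)$ somewhere within $w$ of $\omega$. Moving to the nearest grid point changes $|E|$ by $O(1)$.
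\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}
We bound the average regret under a prior, so we may fix any internal randomness of the forecaster. Below, $C$ and $c$ denote positive absolute constants.

For (a) and (b), let the noise have density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$. This density is $C^1$ on $\R$, with variance $1/3-2/\pi^2>1/8$ and Fisher information $\pi^2$. Draw the $w_j$ independently, each distributed as $\eps_1/(2n)$. Then $|x_t|\le2$ and $|\mu_t|\le1$. In (a) we supply the subgradient $\operatorname{sign}(\tilde x_t-x_t)$. In both parts, $\tilde x_t$ is then a function of $x_1,\dots,x_{t-1}$. Put $e_t=\tilde x_t-\mu_t$. The conditional excess loss increases with $|e_t|$, so we may assume $|\tilde x_t|\le1$.

\textbf{Step 1: integration by parts.} Fix $t>n$. Write $\psi_u=(x_{u-1},\dots,x_{u-n})$ and $\psi=\psi_t$. Let $Z$ be the gradient in $w$ of the logarithm of the joint density of $(w,x_1,\dots,x_{t-1})$. Then
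\[
Z=Z_0-\sum_{u<t}(p'/p)(\eps_u)\,\psi_u,
\]
where the prior score $Z_0$ has $\E\|Z_0\|^2=4\pi^2n^3$. The other terms are martingale differences given $w$, each with second moment at most $4\pi^2n$. The joint density is $C^1$ and compactly supported in $w$. For any Lipschitz function $\chi$, integrating by parts in $w$ with the data fixed gives
\begin{equation}\label{eq:ibp}
\E\big[\chi(e_t)\langle Z,\psi\rangle\big]=\E\big[\chi'(e_t)\|\psi\|^2\big].
\end{equation}
Also $\E\|\psi\|^2\ge n/8$.

\textbf{Step 2: the size of the score.} Let $J=\lceil\log_22n\rceil$ and $t'=\max\{0,t-n(J+1)\}$. Write $Z=Z'+Z''$, where $Z'$ consists of $Z_0$ and the terms with $u\le t'$. Condition on $w$ and on the noise up to time $t'$. The conditional means of the $x_u$ obey the noiseless recursion, so their bound halves every $n$ steps. Hence the conditional mean of $\psi$ has norm at most 1. Its conditional covariance is at most $4I$, because $1/(1-\sum_jw_jB^j)$ has $\ell_1$ norm at most 2. Therefore
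\[
\E\langle Z',\psi\rangle^2\le5\,\E\|Z'\|^2\le C(n^3+nt),\qquad
\E\langle Z'',\psi\rangle^2\le4n\,\E\|Z''\|^2\le Cn^3\log2n .
\]
It follows that $\E\langle Z,\psi\rangle^2\le Cn(t+n^2\log2n)$.

\textbf{Step 3: part (a).} Take $\chi(y)=y$ in \eqref{eq:ibp}. The Cauchy--Schwarz inequality gives $\E e_t^2\ge cn/(t+n^2\log2n)$. The function $y\mapsto\E|\eps_1-y|-\E|\eps_1|$ is even and has second derivative $2p$. It is therefore at least $cy^2$ on $[-2,2]$. Summing over $n<t\le T$ proves (a).

\textbf{Step 4: part (b).} Take $n=1$, and let $\chi$ be clipping to $[-a/\sqrt t,a/\sqrt t]$. By \eqref{eq:ibp} and Step 2,
\[
\E\big[\psi^2\mathbf 1\{|e_t|<a/\sqrt t\}\big]\le Ca .
\]
Choose $a$ with $Ca=1/16$. Since $\E\psi^2\ge1/8$ and $\psi^2\le4$, we have $|e_t|\ge a/\sqrt t$ with probability at least $1/64$. The regret is $\sum_t\E|e_t|\ge c\sqrt T$.

\textbf{Step 5: part (c).} Let $\eps_t=\pm T^{1/\alpha}$ with probability $1/(2T)$ each, and $\eps_t=0$ otherwise. Let $x_t=wx_{t-1}+\eps_t$, with $w$ uniform on $\{\pm1/2\}$. By symmetry, the conditional excess absolute loss in each round is at least $(1-1/T)|e_t|\ge|e_t|/2$. With probability at least $1/2$, the first nonzero noise value occurs before time $T$. The data up to and including that round do not depend on $w$. In the next round, the average of $|e_t|$ over $w$ is therefore at least $T^{1/\alpha}/2$. The regret is at least $T^{1/\alpha}/8$.
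\end{proof}

\end{document}
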